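# Private Knowledge Transfer for Sparse Partial Linear Models with Domain-Specific Nuisance Functions: Estimation and Minimax Rates

Claude

*Autonomous unpublished manuscript*

**Abstract:** Transfer learning for partial linear models is hard to privatize, because one record can move a fitted nuisance function and hence every residual. We avoid this difficulty by computing residual covariances from optimal values of capped regression problems. The resulting estimator satisfies pure source-target-wise differential privacy. In the model of Zhu, Yan, Lian and Zhang (2026), its error bound has no factor for the control dimension or the number of sources, is logarithmic in the number of covariates, and never exceeds the target-only rate. We then let every domain have its own nuisance functions and privacy budget. For Hölder smoothness at most one and arbitrary distributions of the controls, we determine the minimax rate up to one logarithmic factor in the budgets. The lower bound holds at every smoothness. Under approximate privacy, we also give a polynomial-time procedure and a lower bound that agree up to logarithms.

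*Key words and phrases:* Differential privacy, minimax rate, partial linear model, profile least squares, RKHS, transfer learning.

## 1. Introduction

Semiparametric regression adjusts for control variables without specifying how they act. Its basic example is the partial linear model (PLM) of Engle et al. (1986),
$$Y=X^\top\beta+g(W)+\varepsilon,\qquad X\in\mathbb R^p,\ W\in\mathbb R^d. \tag{1.1}$$
When $\beta$ is $s$-sparse and $g$ is sufficiently smooth, $\beta$ can be estimated at the rate of the linear model (Müller and van de Geer, 2015; Zhu, 2017; Han et al., 2017). For rough nuisance functions, results on scalar functionals show that close pairs of controls govern the rate (Robins et al., 2009; Shen et al., 2020).

Transfer learning supplements a target sample with related sources; see Li et al. (2022) for sparse regression and Bhattacharya et al. (2025) for models with nuisance parameters. Zhu et al. (2026) studied a PLM target and a set $\mathcal A$ of linear sources whose coefficients lie within distance $h$ of the target coefficient. They introduced source-target-wise differential privacy (STDP). With $N$ records in total, their Theorem 1 states that an $(\epsilon,\delta)$-STDP estimator has error of order
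$$\sqrt{\frac{sd\log(p/\eta)\log N}{N}}+\frac{\sqrt{|\mathcal A|\,ps\log(1/\delta)\log^5(Np/\eta)}}{N\epsilon}+h \tag{1.2}$$
with probability $1-\eta$. They left open the transferability and privacy cost of sources that have their own nonparametric components.

More is known about privacy in linear models. With a trusted curator, Cai et al. (2021) obtained a privacy cost of $s/(N\epsilon)$ up to logarithms, and Asi et al. (2023) did so under pure privacy for Gaussian data. Li et al. (2024) treated transfer when each site privatizes its own messages. With nuisance functions, Kalemaj et al. (2023) used the stability of kernel ridge regression for private testing, and Kormos and van der Vaart (2026) studied locally private doubly robust inference. These works do not determine the private minimax rate for a sparse coefficient in (1.1).

Our contributions are the following.

- We prove an error bound under pure STDP that permits a nuisance component in every domain. In the model of Zhu et al. (2026), it replaces (1.2) by
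$$\min\{\mathsf r(n_0),\ \mathsf r(N)+h\},\qquad \mathsf r(n)=\sqrt{\frac Hn}+\frac{H\log(en)}{n\epsilon}, \tag{1.3}$$
where $n_0$ is the target sample size and $H=s\log(ep/s)+\log(1/\eta)$.

- We answer their open question for Hölder smoothness $\alpha_k\le1$. Let domain $k$ have size $n_k$, control dimension $d_k$, discrepancy $h_k$ and budget $\epsilon_k$. Up to constants and one logarithm in the budgets, accuracy $t$ is attainable exactly when
$$\sum_{k:\,h_k\le t}n_k\big(1\wedge n_kt^{d_k/(2\alpha_k)}\big)\,t\,(t\wedge\epsilon_k)\ \ge\ s\log(ep/s).$$

- For a common budget, we extend the lower bound to $(\epsilon,\delta)$-STDP and attain it, up to logarithms, in polynomial time.

NOTATION: $\mathbb B_r$ is the set of vectors in $\mathbb R^p$ with at most $r$ nonzero entries and Euclidean norm at most one. $\Pi_R$ is projection onto the Euclidean ball of radius $R$. We write $\|Z\|_{\psi_2}=\inf\{x:\mathbb Ee^{Z^2/x^2}\le2\}$, $H_0=s\log(ep/s)$ and $H=H_0+\log(1/\eta)$. Constants $c,C$ depend only on the constant $L$ below and, in Theorem 2, on the list of smoothness and dimension pairs.

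Section 2 describes the model and the estimators, Section 3 states the results, and Section 4 discusses what remains open. All proofs are in the Supplementary Material that follows.

## 2. Background and Method

### 2.1 Problem Setup

Domain $0$ is the target and domains $1,\dots,K$ are the sources. The domains are independent, and domain $k$ holds $n_k$ independent copies of $(X,W,Y)$ with
$$Y=X^\top\beta^{(k)}+g_k(W)+\varepsilon,\qquad X=f_k(W)+V,\qquad \mathbb E(V\mid W)=0. \tag{2.1}$$
A domain is *linear* if $f_k=0$ and $g_k=0$. With $\gamma_k=\beta^{(k)}-\beta^{(0)}$, we assume throughout that
$$\beta^{(0)}\in\mathbb B_s,\qquad \|\gamma_k\|_2\le h_k,\qquad h_0=0. \tag{2.2}$$
The *nuisance functions* of domain $k$ are the members of
$$\mathcal N_k=\{g_k,\ f_k^\top\gamma_k\}\cup\{f_k^\top u:u\in\mathbb B_s\}.$$

**Definition 1.** Let $\boldsymbol\epsilon=(\epsilon_0,\dots,\epsilon_K)\in(0,\infty]^{K+1}$. An algorithm $\mathcal M$ is $(\boldsymbol\epsilon,\delta)$-STDP if
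$$\mathbb P(\mathcal M(\mathcal D)\in S)\le e^{\epsilon_k}\,\mathbb P(\mathcal M(\mathcal D')\in S)+\delta$$
for every measurable $S$ whenever $\mathcal D$ and $\mathcal D'$ differ in one record of domain $k$. A budget $\epsilon_k=\infty$ imposes no constraint.

With equal budgets, this is Definition 2 of Zhu et al. (2026).

### 2.2 Nonparametric Profiling

For each domain, choose a linear space of functions $\mathcal F_k$ and a nonnegative quadratic penalty $\mathrm{pen}_k$. For $z\in\mathbb R^{n_k}$, define
$$Q_k(z)=\inf_{\phi\in\mathcal F_k}\Big\{\sum_i(z_i-\phi(W_i))^2+\mathrm{pen}_k(\phi)\Big\}=z^\top M_kz .$$
The matrix $M_k$ depends only on the controls, and $0\preceq M_k\preceq I$. We identify a function with its vector of values at the controls. Three choices will be used.

(a) For a linear domain, $\mathcal F_k=\{0\}$ and $M_k=I$.

(b) For a reproducing kernel Hilbert space (RKHS) with Gram matrix $\mathbf K_k$, take $\mathrm{pen}_k=\tau_k\|\cdot\|_{\mathcal F_k}^2$. Then $M_k=\tau_k(\mathbf K_k+\tau_kI)^{-1}$ and $Q_k(\phi)\le\tau_k\|\phi\|_{\mathcal F_k}^2$.

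(c) For piecewise polynomials on a grid of cubes, take no penalty. Then $M_k$ is a projection, block diagonal over the cubes.

Choose weights $w_k\in[0,1]$ and discard domains of weight zero. Over the remaining domains, put
$$N=\sum_kn_k,\qquad h=\max_kh_k,\qquad m=\sum_kw_k\operatorname{tr}M_k,\qquad B=\sum_kw_k\sup_{\phi\in\mathcal N_k}Q_k(\phi).$$
Thus $m$ counts residual degrees of freedom and $B$ measures the nuisance left after profiling. Stack the data as $(\mathbf X,\mathbf Y)$, and let $M=\bigoplus_kw_kM_k$ and $Q(z)=z^\top Mz$.

### 2.3 The Capped Profile Method

The profile score in direction $u$ is a difference of two optimal values:
$$u^\top\mathbf X^\top M(\mathbf Y-\mathbf X\beta)=\tfrac14\{Q(\mathbf Y-\mathbf X\beta+\mathbf Xu)-Q(\mathbf Y-\mathbf X\beta-\mathbf Xu)\}. \tag{2.3}$$
An optimal value of bounded losses is stable even when its minimizer is not. We therefore replace $Q$ by $\Phi=\sum_kw_k\Phi_k$, where
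$$\Phi_k(z)=\inf_{\phi\in\mathcal F_k}\Big\{\sum_i\big[(z_i-\phi(W_i))^2\wedge\Lambda\big]+\mathrm{pen}_k(\phi)\Big\},\qquad\Lambda=C_0\log(eN),$$
and $C_0$ is a sufficiently large constant.

> **Algorithm 1** (capped profile estimator, with parameter $\epsilon>0$)
>
> 1. Set $D(\beta)=\sup_{u\in\mathbb B_{2s}}\frac14\{\Phi(\mathbf Y-\mathbf X\beta+\mathbf Xu)-\Phi(\mathbf Y-\mathbf X\beta-\mathbf Xu)\}$.
> 2. Let $\nu$ be the law obtained by choosing $s$ coordinates uniformly and then a uniform point in their unit ball.
> 3. Draw $\hat\beta$ with $\nu$-density proportional to $\exp\{-\epsilon D(\beta)/\Lambda\}$.

Step 3 is the exponential mechanism (McSherry and Talwar, 2007). Replacing a statistic by a stable surrogate follows the Lipschitz-extension idea of Kasiviswanathan et al. (2013). Brown et al. (2026) also privatize minimal empirical losses, through their monotonicity. Profiling with very little smoothing is in the spirit of Cattaneo et al. (2018).

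Algorithm 1 is not computationally efficient. For an efficient version, take all retained weights equal to one and use piecewise constants in (c). Let $\mathcal G_k\subset\mathcal F_k$ be the ball of radius $R$, in the RKHS norm for (b) and the supremum norm otherwise. Define $\bar\Phi=\sum_k\bar\Phi_k$ and
$$\bar\Phi_k(z)=\min_{\phi\in\mathcal G_k}\Big\{\sum_i(\Pi_R(z_i)-\phi(W_i))^2+\mathrm{pen}_k(\phi)\Big\},$$
$$U_j(\beta)=\tfrac14\{\bar\Phi(\mathbf Y-\mathbf X\beta+\mathbf Xe_j)-\bar\Phi(\mathbf Y-\mathbf X\beta-\mathbf Xe_j)\}.$$
Each $\bar\Phi_k$ is explicit or is a convex quadratic program over a ball of dimension at most $n_k$. We use $U$ in noisy iterative hard thresholding (Jain et al., 2014; Cai et al., 2021).

> **Algorithm 2** (polynomial-time estimator, with parameters $R,s',T,\sigma$)
>
> 1. Set $\hat m=\max\{1,m+\mathrm N(0,\sigma^2)\}$, $\varsigma=1/(10L^2\hat m)$ and $\beta^0=0$.
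> 2. For $l=0,\dots,T-1$:
>    - Compute $v=\beta^l+\varsigma U(\beta^l)$.
>    - Add independent Gumbel noise of scale $\varsigma\sigma$ to the $|v_j|$, and let $S$ index the $s'$ largest results.
>    - Set $\beta^{l+1}=\Pi_1\{(v+\mathrm N(0,\varsigma^2\sigma^2I))_S\}$, with zeros outside $S$.
> 3. Output $\tilde\beta=\beta^T$.

## 3. Theoretical Results

### 3.1 Error Bound for the Capped Profile Estimator

**Assumption 1.** There is a constant $L\ge2$ such that the following hold in every domain. Given $W$, for every unit vector $u$, the variable $u^\top V$ has $\psi_2$-norm at most $L$ and variance at least $1/L$. Given $(X,W)$, the noise $\varepsilon$ is centered and has $\psi_2$-norm at most $L$.

**Theorem 1.** (i) Algorithm 1 is STDP with budgets $w_k\epsilon$ and $\delta=0$.

(ii) Under Assumption 1, for every $\eta\in(0,1)$, conditionally on the controls and with probability at least $1-\eta$,
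$$\|\hat\beta-\beta^{(0)}\|_2\le C\Big\{\sqrt{\frac Hm}+\frac{H\log(eN)}{m\epsilon}+\frac Bm+h\Big\}.$$

The spaces $\mathcal F_k$ affect the privacy term only through $m$. In particular, spending half of all degrees of freedom on the nuisance changes that term by a constant factor.

**Corollary 1.** *Let Assumption 1 hold and let $\epsilon\le1$. Suppose the sources in $\mathcal A$ are linear with $h_k\le h$, and let $N=n_0+\sum_{k\in\mathcal A}n_k$. Suppose that, in some RKHS, each coordinate of $f_0$ has norm at most $L$ and $g_0$ has norm at most $L\sqrt s$. Suppose also that*
$$\text{at most half of the eigenvalues of }\mathbf K_0\text{ exceed }\tau_0=L\log(ep). \tag{3.1}$$
*Run Algorithm 1 with unit weights on $\{0\}$ or on $\{0\}\cup\mathcal A$, according to which term in (1.3) is smaller. It is $(\epsilon,0)$-STDP, and with probability at least $1-\eta$,*
$$\|\hat\beta-\beta^{(0)}\|_2\le C\min\{\mathsf r(n_0),\ \mathsf r(N)+h\}.$$

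Relative to (1.2), the statistical term is smaller by a factor of order at least $\sqrt{d\log N}$. The privacy term is smaller by a factor of order at least $\sqrt{|\mathcal A|\,p\log(1/\delta)/s}$. Gaussian noise and the $\ell_1$ condition on the contrasts (Assumption 2 of Zhu et al., 2026) are not needed.

**Remark 1.** Condition (3.1) holds for every kernel bounded by one, since then $\operatorname{tr}\mathbf K_0\le n_0$. It also follows from the critical-radius condition $\tilde r_n^2\lesssim\sqrt{\log p/n_0}$ of Zhu et al. (2026), taken with Gaussian multipliers.

Indeed, suppose more than half of the eigenvalues exceed $\tau$. The unit RKHS ball, localized at empirical radius $r$, then contains a ball of empirical radius $r\wedge\sqrt{\tau/n_0}$ in dimension above $n_0/2$. Its Gaussian complexity is thus at least $c(r\wedge\sqrt{\tau/n_0})$. For small $r$, the critical inequality forces $\tau\le Cn_0r^4\lesssim\log p$. This applies once $n_0\ge C\log p$. For smaller $n_0$, either the bound is trivial or the target can be given weight zero.

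**Remark 2.** For linear domains, Assumption 1 is the usual sub-Gaussian design condition. For the target, its conditional form is an addition to the hypotheses behind (1.2). Some lower bound on the variation of $V$ is needed to identify $\beta^{(0)}$ from the target. If the sources hold at least half of the records, taking $w_0=0$ gives the bound $C\{\mathsf r(N)+h\}$ with no condition on the target design.

Zhu et al. (2026) assume an initial value within bounded distance of $\beta^{(0)}$. Thresholding it to $s$ entries, subtracting it and rescaling gives (2.2) with sparsity $2s$.

### 3.2 Minimax Rate with Domain-Specific Nuisance Functions

**Assumption 2.** Each domain is of one of two kinds. Either it is linear, in which case we set $d_k=0$ and $\alpha_k=1$. Or $W$ has an arbitrary unknown law on $[0,1]^{d_k}$, and every function in $\mathcal N_k$ has $\alpha_k$-Hölder norm at most $L$. The pairs $(\alpha_k,d_k)$ belong to a fixed finite list, every $n_k\ge2$, and $2\le s\le p/2$.

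Let $\mathcal R(\boldsymbol\epsilon,\delta)$ be the minimax value of $\mathbb E\|\hat\beta-\beta^{(0)}\|_2$ over $(\boldsymbol\epsilon,\delta)$-STDP estimators and over models satisfying (2.2) and Assumptions 1–2. Write $\bar N=\sum_{k=0}^Kn_k$. Define
$$n_k(t)=\mathbb I(h_k\le t)\,n_k\big(1\wedge n_kt^{d_k/(2\alpha_k)}\big),$$
$$t^*(\boldsymbol\epsilon)=\min\Big\{t\in(0,1]:\ \sum_kn_k(t)\,t\,(t\wedge\epsilon_k)\ge H_0\Big\},$$
with $t^*=1$ if the set is empty.

**Theorem 2.** (i) For all smoothness levels, $\mathcal R(\boldsymbol\epsilon,0)\ge c\,t^*(\boldsymbol\epsilon)$.

(ii) Let $t=t^*(\boldsymbol\epsilon/\log(e\bar N))$. Suppose each domain with $h_k\le t$ satisfies $\alpha_k\le1$ or $n_k\ge t^{-d_k/(2\alpha_k)}$. Then Algorithm 1, suitably tuned, gives $\mathcal R(\boldsymbol\epsilon,0)\le Ct$.

(iii) If all budgets equal $\epsilon\le1$ and $\delta\le\epsilon/\sqrt s$, then $\mathcal R(\boldsymbol\epsilon,\delta)\ge c\,t^*(\boldsymbol\epsilon\log(ep/s))$ for all smoothness levels.

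Because $n_k(t)$ is nondecreasing, $t^*(\boldsymbol\epsilon/x)\le x\,t^*(\boldsymbol\epsilon)$ for $x\ge1$. Parts (i) and (ii) therefore differ by a factor of order at most $\log(e\bar N)$. They agree up to constants when every $\epsilon_k\ge t^*(\infty)\log(e\bar N)$. Thus $n_k(t)$ measures transferability: it is the number of linear-model records that domain $k$ is worth at accuracy $t$.

For example, let all domains share the parameters $(n,\alpha,d,\epsilon)$, with $h_k=0$ and $N=(K+1)n$. Solving the defining inequality gives
$$t^*\asymp1\wedge\Big\{\sqrt{\frac{H_0}N}+\frac{H_0}{N\epsilon}+\Big(\frac{H_0}{Nn}\Big)^{\frac{2\alpha}{4\alpha+d}}+\Big(\frac{H_0}{Nn\epsilon}\Big)^{\frac{2\alpha}{2\alpha+d}}\Big\}. \tag{3.2}$$
The first two terms are the private linear-model rate. The third has the close-pair exponent of Robins et al. (2009) and Shen et al. (2020). The fourth arises only when privacy and nuisance are both present, and it dominates when $\epsilon\ll t^*\ll n^{-2\alpha/d}$.

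With many sources of bounded size and $\alpha=d=1$, the rate is $(H_0/N)^{2/5}+\{H_0/(N\epsilon)\}^{2/3}$. Domain-specific nuisance functions thus change the exponent of the privacy cost.

### 3.3 Estimation in Polynomial Time

**Assumption 3.** Each retained domain uses one of the following:

- choice (a), and the domain is linear;
- choice (b), with kernel bounded by one, $\tau_k=\sqrt{n_k}+s$, and RKHS norms at most $L$ on $\mathcal N_k$;
- piecewise constants, with supremum norms at most $L$ on $\mathcal N_k$.

**Theorem 3.** Let Assumptions 1 and 3 hold, let $\epsilon\le1$ and $\delta,\eta\in(0,1)$, and put $\ell=\log(eNp/\eta)$. For suitable constants $C_2,C_3,C_4$, take
$$s'=p\wedge\lceil C_2s\rceil,\quad T=\lceil C_3\log(eN)\rceil,\quad R=C_4\sqrt\ell,\quad \sigma=\frac{12R^2\sqrt{(2s'T+1)\log(e/\delta)}}{\epsilon}.$$

(i) Algorithm 2 is $(\epsilon,\delta)$-STDP. Conditionally on the controls, with probability at least $1-\eta$,
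$$\|\tilde\beta-\beta^{(0)}\|_2\le C\Big\{\sqrt{\frac Hm}+\frac{s\,\ell^{5/2}\sqrt{\log(e/\delta)}}{m\epsilon}+\frac Bm+h\Big\}.$$

(ii) Alternatively, replace $2s'$ by $p$ in $\sigma$. Let each of the $K'$ retained domains add independent $\mathrm N(0,\sigma^2)$ noise to its contributions to $m$ and to every $U_j(\beta^l)$, and add no other noise. Then all messages are jointly $(\epsilon,\delta)$-STDP, and the bound holds with second term $\ell^2\sqrt{K'ps\log(e/\delta)}/(m\epsilon)$.

For an RKHS target with linear sources, $m\ge N/2$ and $B\le L^2(\sqrt{n_0}+s)$. The term $B/m$ is then absorbed by the first term whenever the bound is nontrivial. For Hölder domains with $\alpha_k\le1$, the grids of Section S2 with $t=t^*(\boldsymbol\epsilon)$ make part (i) match Theorem 2(iii) up to logarithms.

**Remark 3.** STDP constrains the output, so it permits the trusted aggregator used in Theorems 1 and 3(i). The algorithm of Zhu et al. (2026) adds noise separately in each domain. Part (ii) shows that the improved statistical term and the domain-specific nuisance functions remain available in that architecture. We do not claim that the factor $\sqrt{K'p}$ can be removed there. For an RKHS, Assumption 3 is stronger than the coordinatewise norm bound in Corollary 1.

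## 4. Discussion

Computing scores from stable optimal values separates the cost of privacy from the dimension of the nuisance fit. This improves (1.2) and leads to a minimax description of transfer between partial linear models.

Three gaps remain. First, our upper and lower bounds differ by logarithms in the budgets. Second, when $\alpha_k>1$ and $n_k<t^{-d_k/(2\alpha_k)}$, we do not match the lower bound. Even without privacy, that regime calls for different constructions (Aronow and Lopatto, 2026; Dobriban et al., 2026). Third, our tuning uses the sparsity, smoothness and discrepancy levels, and we have not studied adaptation to them.

## Supplementary Material

### S1. Proofs of Theorem 1 and Corollary 1

Replacing a record in domain $k$ changes one summand of $\Phi_k$, and that summand lies in $[0,\Lambda]$ for every $\phi$. Hence $D(\beta)$ changes by at most $w_k\Lambda/2$. The normalized density changes by a factor of at most $e^{w_k\epsilon}$, which proves (i).

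For (ii), condition on the controls. The error never exceeds 2, so we may assume
$$h\le1,\qquad m\ge C_*(H+B) \tag{S.1}$$
for a large constant $C_*$.

Write $\mathbf X=\mathbf F+\mathbf V$ as in (2.1), and $\mathbf Y-\mathbf X\beta^{(0)}=\mu+\xi$. For a record in domain $k$,
$$\mu_i=g_k(W_i)+f_k(W_i)^\top\gamma_k,\qquad \xi_i=\varepsilon_i+V_i^\top\gamma_k.$$
Fix an integer $\bar s$ with $4s\le\bar s\le Cs$; for Theorem 1 take $\bar s=4s$. Each $u\in\mathbb B_{\bar s}$ is a sum of boundedly many vectors in $\mathbb B_s$. Hence
$$Q(\mu)+Q(\mathbf Fu)\le CB\qquad(u\in\mathbb B_{\bar s}). \tag{S.2}$$
Let $Z=(\mathbf V,\xi)$ and $\mathbb T=\mathbb B_{\bar s}\times[-1,1]$. The rows of $Z$ are independent, centered and sub-Gaussian with norm at most $3L$.

**Lemma 1.** *For fixed $0\preceq A\preceq I$ and $x\ge0$, with probability at least $1-\eta e^{-x}/10$,*
$$\sup_{v,v'\in\mathbb T}|v^\top(Z^\top AZ-\mathbb EZ^\top AZ)v'|\le C\big\{\sqrt{(H+x)\operatorname{tr}A}+H+x\big\}.$$
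*On this event, $v^\top Z^\top AZv\le C(\operatorname{tr}A+H+x)$ for all $v\in\mathbb T$.*

*Proof.* Let $y$ have independent centered entries of bounded $\psi_2$-norm. The Hanson–Wright inequality (Rudelson and Vershynin, 2013) states that
$$|y^\top Ay-\mathbb Ey^\top Ay|\le C(\|A\|_F\sqrt{x'}+\|A\|_{\rm op}x')$$
with probability at least $1-2e^{-x'}$. Here $\|A\|_F^2\le\operatorname{tr}A$.

Any $v,v'\in\mathbb T$ lie in a subspace spanned by the last coordinate and $2\bar s\wedge p$ others. On such a subspace, the norm of a symmetric matrix is at most twice its largest absolute quadratic form on a $1/4$-net of the sphere. These nets have at most $e^{CH_0}$ points in total. Apply the inequality to $y=Zv$ at each point, with $x'=C(H+x)$. The last claim uses $\mathbb Ev^\top Z^\top AZv\le C\operatorname{tr}A$. ∎

Put $\Gamma=\mathbf X^\top M\mathbf X$, $\zeta=\mathbf X^\top M(\mu+\xi)$, $c_1=1/(8L)$ and $C_1=5L^2$. Let $\mathcal E=C(\sqrt{mH}+B+mh)$, with $C$ large.

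**Lemma 2.** *Under (S.1), with probability at least $1-\eta/5$, every unit vector $u\in\mathbb B_{\bar s}$ satisfies*
$$c_1m\le u^\top\Gamma u\le C_1m,\qquad |u^\top\zeta|\le\mathcal E/2.$$

*Proof.* We have $\mathbb EQ(\mathbf Vu)=\sum_iM_{ii}\operatorname{Var}(u^\top V_i)\in[m/L,L^2m]$. Lemma 1 with $A=M$, together with (S.1), gives $Q(\mathbf Vu)\in[m/(2L),2L^2m]$. By (S.1) and (S.2), $Q(\mathbf Fu)\le m/(8L)$. The triangle inequality for $Q^{1/2}$ gives the first claim.

For the second, expand $u^\top\zeta$ into four terms.

- The term $u^\top\mathbf V^\top M\xi$ has mean $\sum_iM_{ii}\mathbb E(u^\top V_i\xi_i)$, of absolute value at most $L^2mh$. By Lemma 1, its deviation is at most $C\sqrt{mH}$.
- The term $u^\top\mathbf F^\top M\mu$ is at most $CB$ in absolute value, by Cauchy–Schwarz.
- For fixed $u$, the terms $u^\top\mathbf V^\top M\mu$ and $u^\top\mathbf F^\top M\xi$ have $\psi_2$-norm at most $C\sqrt B$, by $M^2\preceq M$ and (S.2). They are linear in $u$. A union bound over $1/2$-nets bounds them uniformly by $C\sqrt{BH}\le C\sqrt{mH}$, with failure probability $\eta/10$. ∎

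**Lemma 3.** *With probability at least $1-\eta/10$, every $z=\mu+\xi+\mathbf Xv$ with $v\in3\mathbb B_{4s}$ satisfies*
$$0\le Q(z)-\Phi(z)\le C(H+B).$$

*Proof.* We use the outlier representation of a capped square (see She and Owen, 2011):
$$x^2\wedge\Lambda=\min_o\{(x-o)^2+\Lambda\mathbb I(o\ne0)\}.$$
It gives $\Phi_k(z)=\min_o\{Q_k(z-o)+\Lambda\|o\|_0\}$.

For a set $S_k$ of records in domain $k$, let $P_{S_k}$ project onto the span of $\{M_k^{1/2}e_i:i\in S_k\}$, and put $A_{S_k}=M_k^{1/2}P_{S_k}M_k^{1/2}$. Minimizing first over $o$ supported on $S_k$ yields
$$Q_k(z)-\Phi_k(z)=\max_{S_k}\{z^\top A_{S_k}z-\Lambda|S_k|\},\qquad 0\preceq A_{S_k}\preceq M_k,\quad \operatorname{tr}A_{S_k}\le|S_k|.$$
Split $z$ into $z'=\xi+\mathbf Vv$ and $z''=\mu+\mathbf Fv$. The maximum is at most
$$2Q_k(z'')+\max_{S_k}\{2z'^\top A_{S_k}z'-\Lambda|S_k|\}.$$
This last maximum is nonnegative, so its weight $w_k$ can be raised to one when summing over $k$. With $A_S=\bigoplus_kA_{S_k}$, (S.2) gives
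$$Q(z)-\Phi(z)\le CB+\max_S\{2z'^\top A_Sz'-\Lambda|S|\}.$$
Apply Lemma 1 to each $A_S$ with $x=|S|\log(2N)$. Since $\sum_{S\ne\emptyset}(2N)^{-|S|}\le1$, with probability at least $1-\eta/10$ we have
$$2z'^\top A_Sz'\le C\{|S|\log(eN)+H\}$$
for all $S$ and $v$. Take $C_0$ at least as large as this constant. ∎

By (2.3) and Lemmas 2–3, the expression maximized in $D(\beta)$ is within $\mathcal E$ of $u^\top\Gamma(\beta^{(0)}-\beta)$. Take $u$ parallel to $\beta^{(0)}-\beta$ for a lower bound, and use Cauchy–Schwarz for an upper bound. For all $\beta\in\mathbb B_s$,
$$c_1m\|\beta-\beta^{(0)}\|_2-\mathcal E\le D(\beta)\le C_1m\|\beta-\beta^{(0)}\|_2+\mathcal E.$$

Put $x=\mathcal E/m+\Lambda H/(m\epsilon)$; we may assume $x\le1$. Every ball of radius $y$ has $\nu$-mass at most $y^s$. The ball of radius $x$ about $\beta^{(0)}$ contains the ball of radius $x/2$ about $(1-x/2)\beta^{(0)}$, which lies in the unit ball. Its mass is therefore at least $\binom ps^{-1}(x/2)^s$.

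For all integers $j$ above a constant $j_0$, it follows that
$$\mathbb P\{jx<\|\hat\beta-\beta^{(0)}\|_2\le(j+1)x\mid\text{data}\}\le\binom ps(2j+2)^se^{-H(c_1j-C_1-2)}\le e^{-c_1jH/2}.$$
For $j_0$ large, the sum over $j\ge j_0$ is at most $\eta/2$. This proves Theorem 1. ∎

*Proof of Corollary 1.* Let $n\in\{n_0,N\}$ be the number of records used. By (3.1), $\operatorname{tr}M_0\ge n_0/4$, so $m\ge n/4$. Functions in $\mathcal N_0$ have RKHS norm at most $L\sqrt s$, so $B\le Cs\log(ep)$. If $s\le n$, then $s\log(ep)\le H_0\log(en)$, and $B/m$ is absorbed by the privacy term. If $s>n$, the bound is trivial. ∎

### S2. Proof of Theorem 2(ii)

We may assume that $t$ is below a small constant. Run Algorithm 1 with
$$\epsilon=t\log(e\bar N),\qquad w_k=\mathbb I(h_k\le t)(1\wedge\epsilon_k/\epsilon).$$
This respects every budget. By the definition of $t$,
$$\bar m:=\sum_kw_kn_k(t)\ge H_0/t^2.$$

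Use (a) for linear domains. For the others, use piecewise polynomials of degree $\lceil\alpha_k\rceil-1$ on $G_k=J_k^{d_k}$ equal cubes. Let $q_k$ be the dimension of the polynomial space on one cube, and take
$$J_k=\lceil t^{-1/(2\alpha_k)}\rceil\ \text{ if }\alpha_k\le1,\qquad J_k=\lfloor(n_k/(2q_k))^{1/d_k}\rfloor\ \text{ if }\alpha_k>1.$$
In both cases, $J_k\ge1$ and $J_k^{-2\alpha_k}\le Ct$. By Taylor's theorem, each nuisance function is uniformly within $C\sqrt t$ of $\mathcal F_k$.

A cube whose block of $M_k$ has rank zero contributes nothing to $Q_k$. A cube whose block has rank $r\ge1$ contains at most $r+q_k\le(1+q_k)r$ records. Thus $B\le Ctm$ for every design.

It remains to bound $m$ from below. For linear domains and for $\alpha_k>1$, we always have $\operatorname{tr}M_k\ge n_k/2$. Otherwise $m_k:=\operatorname{tr}M_k$ equals $n_k$ minus the number of occupied cubes. By convexity, its mean is smallest when the cubes are equiprobable. Therefore
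$$\mathbb Em_k\ge\sum_{i=0}^{n_k-1}\{1-(1-1/G_k)^i\}\ge\frac{n_k}8\Big(1\wedge\frac{n_k}{G_k}\Big)\ge c\,n_k(t).$$
Resampling a record lowers $m_k$ by at most one, and only if that record shares its cube. At most $2m_k$ records do so. The Efron–Stein inequality gives $\operatorname{Var}m_k\le2\mathbb Em_k$.

Sum over the independent domains, using the deterministic bound $n_k/2$ where it applies. Chebyshev's inequality gives
$$\mathbb P(m<c\bar m)\le C/\bar m\le Ct^2.$$
Outside this event, Theorem 1 bounds the error by $Ct\{1+\log(1/\eta)\}$ with probability at least $1-\eta$. The estimator does not depend on $\eta$, so integration proves the claim. ∎

### S3. Proofs of Theorem 2(i) and (iii)

The plateau design and the bounded moment-matching prior follow Shen et al. (2020). We use them to hide the direction of a sparse coefficient from every record that is alone in its cube.

**Construction.** Fix $t\in(0,1)$. Put $\Delta=c_0t$ and $a=\sqrt\Delta$, where $c_0\le1/8$ is small. Constants $C$ in this section do not depend on $c_0$.

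For a unit vector $\theta\in\mathbb B_s$, let $\beta^{(k)}=\Delta\theta$ if $h_k\le t$, and $\beta^{(k)}=0$ otherwise. Then (2.2) holds. All noises are independent standard normal.

If $n_k(t)\in\{0,n_k\}$, take $f_k=0$, $g_k=0$, $X\sim\mathrm N(0,I)$ and $W$ uniform. Domains with $n_k(t)=0$ carry no information about $\theta$. Call those with $n_k(t)=n_k$ *plain*, and all remaining domains *masked*.

In a masked domain, use $G=J^{d_k}$ cubes with centers $o_b$, where $J=\lceil t^{-1/(2\alpha_k)}\rceil$. Then $n_k<G$ and $n_k^2/G\le n_k(t)$. Fix an integer $q\ge2+\max_kd_k/\alpha_k$. Let the $\lambda_b$ be independent with the $q$-point Gauss–Hermite law, which is bounded and shares its first $q$ moments with $\mathrm N(0,1)$.

Let $\varphi$ be smooth, supported in $(-1/2,1/2)^{d_k}$, and equal to one on $[-1/4,1/4]^{d_k}$. Set
$$F(w)=\sum_b\lambda_b\varphi(J(w-o_b)),\qquad f_k=aF\theta,\qquad g_k=-aF,\qquad V\sim\mathrm N(0,I-\Delta\theta\theta^\top).$$
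Let $W$ be uniform on the union of the concentric cubes of side $1/(2J)$. The nuisance functions have Hölder norm at most $CaJ^{\alpha_k}\le C\sqrt{c_0}$. For small $c_0$, every realization satisfies Assumptions 1–2.

Condition on the controls, whose law does not involve $\theta$, and average over the $\lambda_b$. The informative records then form independent *blocks*: single records in plain domains and occupied cubes in masked domains. Let block $b$ contain $j_b$ records.

Define a reference law $P_0$ under which all covariates and responses in a block are independent and centered normal. The covariates have variance one. The responses have variance $1+\Delta^2$ in plain domains and $\omega^2=1+\Delta-\Delta^2$ in masked domains. Let $\mathcal L_{b,\theta}$ be the likelihood ratio of block $b$ with respect to $P_0$.

**Lemma 4.** *There are smooth functions $\psi_b$ and numbers $\iota_b$ such that*
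$$\mathbb E_0\mathcal L_{b,\theta}\mathcal L_{b,\theta'}=\psi_b(\theta^\top\theta'),\qquad \psi_b(1)-1\le\iota_b^2,\qquad\psi_b'(1)\le\iota_b^2.$$
*Summing over the blocks of domain $k$ and averaging over its controls,*
$$\mathbb E\sum_b\iota_b^2\le C\Delta^2n_k(t),\qquad \mathbb E\sum_bj_be^{j_b}\iota_b\le C\Delta\,n_k(t). \tag{S.3}$$

*Proof.* Let $\pi_r$ be the orthonormal Hermite polynomials. For $|\varrho|<1$, Mehler's formula is
$$\mathcal K_\varrho(x,y):=\sum_{r\ge0}\varrho^r\pi_r(x)\pi_r(y)=\frac1{\sqrt{1-\varrho^2}}\exp\Big\{\frac{2\varrho xy-\varrho^2(x^2+y^2)}{2(1-\varrho^2)}\Big\}.$$
For real $\varrho$, this is the density of a standard normal pair with correlation $\varrho$, relative to an independent pair. For such a correlated pair, $\mathbb E\pi_r(x)\pi_{r'}(y)=\mathbb I(r=r')\varrho^r$.

*Plain blocks.* The ratio is $\mathcal K_\varrho(\theta^\top X,Y/\sqrt{1+\Delta^2})$ with $\varrho=\Delta/\sqrt{1+\Delta^2}$. Hence $\psi_b(x)=1/(1-\varrho^2x)$, and $\iota_b=2\Delta$ suffices.

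*Masked blocks.* A record satisfies $X=a\lambda\theta+V$ and $Y=a^2\theta^\top X-a\lambda+\varepsilon$. If $\lambda$ were standard normal, we would have
$$\operatorname{Cov}X=I,\qquad \operatorname{Cov}(X,Y)=a^2\theta-a^2\theta=0,\qquad\operatorname{Var}Y=\omega^2.$$
The covariance of $z=(X,Y/\omega)$ with $\lambda$ would be $v_\theta=(a\theta,(a^3-a)/\omega)$.

The conditional law of $z$ given $\lambda$ does not depend on the law of $\lambda$. It is therefore $\mathrm N(\lambda v_\theta,I-v_\theta v_\theta^\top)$, with likelihood ratio $\mathcal K_{\|v_\theta\|}(\lambda,v_\theta^\top z/\|v_\theta\|)$. The $P_0$-inner product of two such ratios is $\mathcal K_{v_\theta^\top v_{\theta'}}(\lambda,\lambda')$. For a block of size $j$, this gives
$$\psi_b(x)=\Psi_j\big(\Delta x+\Delta(1-\Delta)^2/\omega^2\big),\qquad\Psi_j(\varrho)=\mathbb E\,\mathcal K_\varrho(\lambda,\lambda')^j,$$
where $\lambda,\lambda'$ are independent.

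Since $\lambda$ is bounded, $|\Psi_j|\le C^j$ on the complex disc $|\varrho|\le1/2$. Its $r$th Taylor coefficient is thus at most $C^j2^r$ in absolute value. The constant coefficient is one, and the linear coefficient is $j(\mathbb E\lambda)^2=0$. For $j=1$, the $r$th coefficient is $(\mathbb E\pi_r(\lambda))^2$, which vanishes for $1\le r\le q$.

At $x=1$, the argument of $\Psi_j$ is at most $2\Delta\le1/4$. Summing the series and its derivative shows that we may take $\iota_b=C\Delta^{q/2}$ for $j=1$, and $\iota_b=C^j\Delta$ for $j\ge2$.

There are at most $n_k$ singleton blocks, and $n_k\Delta^{q/2-1}\le n_k(t)$. For $j\ge2$, the expected number of blocks of size $j$ is at most
$$G\binom{n_k}jG^{-j}\le\frac{n_k^2}{G\,j!}\le\frac{n_k(t)}{j!}.$$
Summation over $j$ proves (S.3). ∎

**Proof of (i).** We combine Fano's inequality with a privacy coupling, as in Acharya et al. (2021). Take $t=t^*(\boldsymbol\epsilon)/2$. Let $O_\theta$ be the law of the estimator, and let $O_0$ be its law when all blocks follow $P_0$. By Lemma 4, block $b$ has Kullback–Leibler divergence at most $\iota_b^2$ and total variation distance at most $\iota_b$ from $P_0$.

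Write $\epsilon_b$ for the budget of the domain containing $b$. Reveal the controls, the uninformative domains, and all blocks with $\epsilon_b\ge t$. Couple each remaining block maximally with its reference version.

By group privacy, the log-likelihood ratio of the outputs on the coupled data is at most $\sum_b\epsilon_bj_b\mathbb I(\text{block }b\text{ differs})$. The chain rule, joint convexity of the divergence, and (S.3) give
$$\mathrm{KL}(O_\theta\|O_0)\le\mathbb E\sum_{\epsilon_b\ge t}\iota_b^2+\mathbb E\sum_{\epsilon_b<t}\epsilon_bj_b\iota_b\le Cc_0\sum_kn_k(t)\,t\,(t\wedge\epsilon_k)\le Cc_0H_0.$$

For $2\le s\le p/2$, the sparse Varshamov–Gilbert bound (Raskutti et al., 2011) provides a $1/2$-separated set $\Theta$ of $s$-sparse unit vectors with $\log|\Theta|\ge cH_0$. If it has fewer than four elements, replace it by $\{\pm e_1,\pm e_2\}$. By Fano's inequality, every test on $\Theta$ has average error at least
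$$1-\frac{Cc_0H_0+\log2}{\log|\Theta|}\ge\frac14$$
for small $c_0$. The risk is therefore at least $\Delta/16$. ∎

**Proof of (iii).** Take $t=t^*(\boldsymbol\epsilon\log(ep/s))/2$ and $\bar n=\sum_kn_k(t)$. Then $\bar nt^2<H_0$ or $\bar nt\epsilon<s$. In the first case, the preceding proof applies with all blocks revealed. In the second, we use a spherical form of the score attack of Cai et al. (2023).

Draw $\theta$ uniformly from the unit sphere of the first $s$ coordinates. Let $\hat\theta$ be the projection of $\hat\beta/\Delta$ onto the corresponding unit ball. Condition on the controls and put $\Xi(\theta)=\mathbb E_\theta\hat\theta$. The divergence theorem on the sphere gives
$$(s-1)\,\mathbb E\langle\Xi(\theta),\theta\rangle=\mathbb E\operatorname{div}\Xi(\theta), \tag{S.4}$$
where the divergence is taken over tangent directions.

The block laws are finite Gaussian mixtures and $\hat\theta$ is bounded, so we may differentiate under the integral:
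$$\operatorname{div}\Xi(\theta)=\sum_b\mathbb E^{(b)}\langle\hat\theta,\nabla\mathcal L_{b,\theta}\rangle.$$
Here $\nabla$ is the tangent gradient. Under $\mathbb E^{(b)}$, block $b$ follows $P_0$ and all other data follow the law indexed by $\theta$. Differentiating $\mathbb E_0\mathcal L_{b,\theta}=1$ and the identity in Lemma 4 shows that $\nabla\mathcal L_{b,\theta}$ has $P_0$-mean zero. Its covariance is $\psi_b'(1)$ times the tangent projection.

Let $\hat\theta'$ be computed after replacing block $b$ by an independent $P_0$ copy. Put $A=\langle\hat\theta,\nabla\mathcal L_{b,\theta}\rangle$ and $A'=\langle\hat\theta',\nabla\mathcal L_{b,\theta}\rangle$, with both gradients evaluated on the original block. Then
$$\mathbb EA'=0,\qquad \mathbb E|A'|\le\iota_b,\qquad\mathbb E\|\nabla\mathcal L_{b,\theta}\|_2\le\sqrt s\,\iota_b.$$
Changing $j=j_b$ records has privacy parameters $(j\epsilon,je^{j\epsilon}\delta)$. Apply this, conditionally on both data sets, to the positive and negative parts of $A$. Since $\delta\sqrt s\le\epsilon\le1$,
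$$\mathbb EA\le\mathbb EA'+(e^{j\epsilon}-1)\mathbb E|A'|+2je^{j\epsilon}\delta\sqrt s\,\iota_b\le3je^j\epsilon\,\iota_b.$$

Average over the controls. By (S.3) and (S.4),
$$(s-1)\,\mathbb E\langle\hat\theta,\theta\rangle\le C\epsilon\Delta\bar n\le Cc_0s.$$
For small $c_0$, this gives $\mathbb E\|\hat\theta-\theta\|_2\ge1-\mathbb E\langle\hat\theta,\theta\rangle\ge1/2$. The risk is at least $\Delta/2$. ∎

### S4. Proof of Theorem 3

**Privacy.** Functions in $\mathcal G_k$ are bounded by $R$. Each loss in $\bar\Phi_k$ lies in $[0,4R^2]$, so each $U_j$ has sensitivity at most $2R^2$. In the notation of Lemma 3, deleting record $i$ changes the profile matrix to $M_k-A_{\{i\}}$, and $0\le\operatorname{tr}A_{\{i\}}\le1$. Thus $m$ has sensitivity at most one.

Selection with Gumbel noise has the law of $s'$ successive exponential mechanisms without replacement (Durfee and Rogers, 2019). Each is $\epsilon'$-private, where $\epsilon'=4R^2/\sigma$.

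A mechanism is $\rho$-zCDP if, on neighboring data, its Rényi divergence of every order $r>1$ is at most $r\rho$. We use four facts from Bun and Steinke (2016):

- An $\epsilon'$-private mechanism is $\epsilon'^2/2$-zCDP.
- Gaussian noise of variance $\sigma^2$, at sensitivity $x$, is $x^2/(2\sigma^2)$-zCDP.
- The parameters add under adaptive composition.
- $\rho$-zCDP implies $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-privacy.

The whole sequence of iterates is therefore $\rho$-zCDP with
$$\rho=(2s'T+1)\epsilon'^2/2=\epsilon^2/\{18\log(e/\delta)\}.$$
This implies $(\epsilon,\delta)$-STDP.

**The truncations are inactive.** Put $\kappa=c_1/(4C_1)$, $C_2=1+4/\kappa^2$ and $\bar s=2s'+2s$. Condition on the controls. We may assume that the claimed bound, without its constant, is small. Then (S.1) holds, and $\hat m\in[m/2,2m]$ with probability at least $1-\eta/10$.

Every argument of $\bar\Phi$ has the form
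$$z=\mu+\xi+\mathbf Xu,\qquad u=\beta^{(0)}-\beta^l\pm e_j\in3\mathbb B_{\bar s}.$$
The entries of $\mu+\mathbf Fu$ are bounded by $C$. With probability at least $1-\eta/10$, all $\xi_i$, $V_{ij}$ and $V_i^\top\beta^{(0)}$ are bounded by $C\sqrt\ell$.

For $V_i^\top\beta^l$, we use privacy to control dependence, as in Dwork et al. (2015). Let $\check\beta^l$ be the iterate after resampling $(V_i,\varepsilon_i)$ given $W_i$. It is independent of $V_i$. Cauchy–Schwarz, the order-two Rényi bound and Jensen's inequality give
$$\mathbb P(|V_i^\top\beta^l|>x)\le e^{\rho}\,\mathbb P(|V_i^\top\check\beta^l|>x)^{1/2}\le Ce^{-x^2/(2L^2)}.$$
A union bound over $i$ and $l$ shows that no entry is clipped, except with additional probability $\eta/10$.

The constraint $\phi\in\mathcal G_k$ is then inactive for piecewise constants. In an RKHS, the unconstrained fit $\hat\phi_z$ is linear in $z$, and
$$\tau_k\|\hat\phi_z\|_{\mathcal F_k}^2=z^\top Az,\qquad A=\tau_k\mathbf K_k(\mathbf K_k+\tau_kI)^{-2}\preceq I,\qquad \operatorname{tr}A\le n_k/\tau_k\le\tau_k.$$
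The fit to $\mu+\mathbf Fu$ has norm at most $C$, because $\tau_k\|\hat\phi_\phi\|^2\le Q_k(\phi)\le\tau_k\|\phi\|^2$ for $\phi\in\mathcal F_k$.

Apply Lemma 1 with $x=\log N$ in each domain. With probability at least $1-\eta/10$, for all $u$ and $k$, the fit to $\xi+\mathbf Vu$ has squared norm at most $C(\tau_k+H+\log N)/\tau_k\le C\ell$. For $C_4$ large, the constraint is inactive here too. By (2.3), at every iteration,
$$U(\beta^l)=\Gamma(\beta^{(0)}-\beta^l)+\zeta.$$

**Contraction.** With probability at least $1-\eta/10$, all noise variables in Step 2 have absolute value at most $\vartheta=C\sigma\ell/m$.

Let $S^*$ be the support of $\beta^{(0)}$, and let $I=S\cup S^*\cup\operatorname{supp}\beta^l$. By Lemma 2, the eigenvalues of $\varsigma\Gamma_{II}$ lie in $[\kappa,1]$. Hence
$$\|(v-\beta^{(0)})_I\|_2\le(1-\kappa)\|\beta^l-\beta^{(0)}\|_2+C\mathcal E/m.$$

Define $\tilde v_j$ to have the sign of $v_j$ (positive at zero) and magnitude equal to the positive part of its noisy selection score. Then $\|\tilde v-v\|_\infty\le\vartheta$, and $S$ indexes $s'$ largest entries of $|\tilde v|$. With $y=(\tilde v-\beta^{(0)})_I$,
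$$\tilde v_S-\beta^{(0)}=y_{S\cup S^*}-\tilde v_{S^*\setminus S}.$$
If $S^*\setminus S$ is nonempty, then $s'<p$, so $|S\setminus S^*|\ge4s/\kappa^2$. Each $j\in S^*\setminus S$ then satisfies
$$|\tilde v_j|\le\min_{i\in S\setminus S^*}|y_i|\le\frac{\kappa\|y\|_2}{2\sqrt s}.$$
In either case, $\|\tilde v_S-\beta^{(0)}\|_2\le(1+\kappa/2)\|y\|_2$. Projection onto the unit ball cannot increase the error, so
$$\|\beta^{l+1}-\beta^{(0)}\|_2\le(1-\kappa/2)\|\beta^l-\beta^{(0)}\|_2+C(\mathcal E/m+\sqrt s\,\vartheta).$$
With $C_3=2/\kappa$, the initial error contributes at most $1/N$ after $T$ steps. Substituting $\sigma$ proves (i).

For (ii), each domain makes $pT+1$ Gaussian releases, so all messages are jointly $\rho$-zCDP with the same $\rho$. With probability at least $1-\eta/10$, every aggregated noise variable is at most $C\sigma\sqrt{K'\ell}$ in absolute value. The same proof applies with $\vartheta=C\sigma\sqrt{K'\ell}/m$ and with $\tilde v$ equal to the noisy update. ∎
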